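\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A note on $L^1$-convergence of the empirical minimizer:\\ a one-sided proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V(x)=\E[v(x,Z)]$ be coercive, with $v\ge0$ possibly of fast growth and $Z$ valued in $\R^q$. A theorem of Bras states that the empirical minimum based on $n$ samples converges to $\min V$ in $L^1$ at rate $n^{-1/\max(q,2)+o(1)}$. We prove this in about a page, under fewer assumptions, by bounding $v$ from below by step functions. The proof needs no optimal transport and no localization of the minimizer. The second part of the theorem, on the $L^2$-convergence of the minimizer, is false as stated. We give a counterexample, and prove that part with its moment assumption of order $2$ replaced by one of any order $p>2$.
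\end{abstract}

\textbf{\textit{Keywords--}} Stochastic optimization, Empirical minimizer, One-sided uniform deviation

\section{Introduction}

When an expectation $V(x)=\E[v(x,Z)]$ has to be minimized over $x\in\R^d$, it is common to draw independent copies $Z_1,\dots,Z_n$ of $Z$ and to compute a minimizer $X_n^\star$ of
\[ V_n(x)=\frac1n\sum_{i=1}^n v(x,Z_i). \]
One then wants to know how far $V_n(X_n^\star)$ is from $V^\star=\min V$. Bras \cite[Theorem 2.1]{bras} bounds this error in $L^1$ for nonnegative losses that are merely continuous in $x$, and whose Lipschitz constant in $z$ may grow exponentially. The rates in mean of \cite{banholzer,nguyen,zekhnini} require more control of the dependence on $x$: respectively Lipschitz continuity, finite Vapnik--Chervonenkis dimension and subgaussian increments.

The argument in \cite{bras} is the only one we know for this theorem. It confines $X_n^\star$ to a ball and bounds the error by the supremum of $|V_n-V|$ on that ball. It then splits $v$ with a Lipschitz cutoff, estimates the true and the empirical tails, and treats the main term by Kantorovich--Rubinstein duality and the theorem of Fournier and Guillin \cite{fournier}.

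We work instead with the single quantity
\begin{equation}\label{eq:D}
D_n:=\sup_{x\in\R^d}\big(V(x)\wedge H-V_n(x)\big)_+,\qquad H:=V^\star+1 .
\end{equation}
Since the empirical minimum is biased downwards, its $L^1$ error is at most $2\,\E D_n$. To bound $D_n$ we may replace $v(x,\cdot)$ by a smaller function, and we choose a step function. The empirical tail then disappears, and no continuous cutoff is needed. Thanks to the cap $H$, one indicator function serves for all large $x$, so the position of $X_n^\star$ does not matter. The only probabilistic estimate left is the variance of a binomial variable. The same quantity $D_n$ gives the rate for the minimizer.

The ingredients are classical; our contribution is their combination in \eqref{eq:D}, together with the correction of the second part of the theorem. The downward bias can be found in \cite{mak}. The role of one-sided uniform convergence was identified by Vapnik and Chervonenkis, see \cite[Chapter 3]{vapnik}, and the use of finitely many one-sided bounds goes back to Wald \cite{wald}. Summing over nested partitions is an idea of Dudley \cite{dudley}, which also underlies \cite{fournier}. Our version of that step is closest to Kloeckner's \cite[Section 2]{kloeckner}, with infima over cubes in place of values at their centers. The lower bound \eqref{eq:far} and the truncation radius of order $\sqrt{\log n}$ come from \cite{bras}. No result of these works is used without proof.

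Section \ref{sec:main} contains the statements, and Section \ref{sec:app} returns to the two examples of \cite{bras}. The theorem is proved in Section \ref{sec:proof}. The counterexample, which the proof does not use, is in Section \ref{sec:counter}.

\bigskip
\textsc{Notations}

We write $|\cdot|$ for the Euclidean norm, $\B(0,R)$ for the closed ball of radius $R$ around $0$, $[f]_{\rm Lip}$ for the Lipschitz constant of $f$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Coercive means tending to $+\infty$ at infinity. The law of $Z$ is $\mu$, the empirical measure is $\mu_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$, and $\nu(f)=\int f\,d\nu$. The letter $C$ stands for positive constants that do not depend on $n$ or on the radius $R$, and need not be the same at each occurrence.

\section{Main results}\label{sec:main}

Let $v:\R^d\times\R^q\to[0,\infty)$ be continuous, and suppose that $V(x)=\E[v(x,Z)]$ is finite, continuous and coercive. Fix $x^\star\in\argmin(V)$ and let $X_n^\star$ be a measurable choice of minimizer of $V_n$. The proof of the theorem only uses
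\begin{equation}\label{eq:opt}
V_n(X_n^\star)\le V_n(x^\star),
\end{equation}
so if $V_n$ does not attain its infimum, $X_n^\star$ may be any point satisfying \eqref{eq:opt}. Put
\[ \rho_n:=n^{-1/\max(q,2)} . \]
This is the rate $\mathcal R_q(n)$ of \cite{bras}, except that $\mathcal R_2(n)$ has an extra factor $\log(1+n)$.

\begin{theorem}\label{thm:main}
Suppose the following.
\begin{enumerate}[label=(\roman*)]
\item For some compact $\Q\subset\R^q$ with $\kappa:=\mu(\Q)>0$, the function $x\mapsto\inf_{z\in\Q}v(x,z)$ is coercive.
\item For each $M>0$ there are $C,c>0$ such that, for all $|x|\le M$ and $R\ge1$,
\begin{align}
\E\big[v(x,Z)\one_{|Z|>R}\big]&\le Ce^{-cR^2},\label{eq:tail}\\
[v(x,\cdot)_{|\B(0,R)}]_{\rm Lip}&\le Ce^{CR}.\label{eq:lip}
\end{align}
\end{enumerate}
Then the following bounds hold for all $n\ge1$ with $a_n=e^{C\sqrt{\log n}}$, which is $o(n^\varepsilon)$ for every $\varepsilon>0$.
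\begin{enumerate}[label=(\alph*)]
\item The empirical minimum satisfies
\[ \E|V_n(X_n^\star)-V^\star|\le Ca_n\rho_n . \]
\item Suppose also that $x^\star$ is the only minimizer of $V$, and that $V$ is twice differentiable at $x^\star$ with positive definite Hessian. Let $0<r\le2$. If for some $p>r$ the sequence $\E|X_n^\star|^p$ is bounded, or merely bounded by a polynomial in $n$, then
\[ \big(\E|X_n^\star-x^\star|^r\big)^{2/r}\le Ca_n\rho_n . \]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem 2.1(a)]{bras} without two of its assumptions, namely a moment condition on $\mu$ and $\E[v(x^\star,Z)^2]<\infty$.

The statement of \cite[Theorem 2.1(b)]{bras} is the case $p=r=2$, which we exclude. Part (b) gives its conclusion ($r=2$) from a moment of any order $p>2$. Under its exact assumption ($p=2$), part (b) gives the same rate in every $L^r$ with $r<2$. The excluded case is false.

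\begin{proposition}\label{prop:counter}
There is an example with $d=q=1$ in which (i) and (ii) hold, $Z$ and $v(x^\star,Z)$ have moments of all orders, $V$ has a unique minimizer $x^\star$ with $V''(x^\star)>0$, every $V_n$ is coercive, and for every choice of empirical minimizers
\[ \sup_n\E|X_n^\star|^2<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\E|X_n^\star-x^\star|^2>0 . \]
\end{proposition}

\begin{remark}
In \cite{bras}, condition (ii) is written for all compact sets $\mathcal K$ in place of $\B(0,R)$, with $R=\sup_{z\in\mathcal K}|z|$, but it is only applied to centered balls. That wording implies (ii). Taken literally it cannot be satisfied: choosing $\mathcal K=\{z\}$ with $\mu(\{z\})=0$ and $|z|\to\infty$ would force $V=0$. We therefore read it as (ii).
\end{remark}

\section{Applications}\label{sec:app}

The correction to part (b) costs nothing in the two examples of \cite[Section 3]{bras}, because the moment condition holds in both.

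\subsection{Importance sampling for Monte Carlo simulation}

Let $Z\sim\mathcal N(0,I_d)$, and let $\varphi\not\equiv0$ satisfy $[\varphi_{|\B(0,R)}]_{\rm Lip}\le Ce^{CR}$ for all $R>0$. Finding the translation of $Z$ that estimates $\E[\varphi(Z)]$ with least variance leads to
\[ v(x,z)=\varphi(z)^2e^{-\langle x,z\rangle+|x|^2/2}. \]
Condition (i) holds with $\Q$ a closed ball on which $\varphi$ does not vanish. For $|x|\le M$, both $v(x,\cdot)$ and its Lipschitz constant are at most $Ce^{CR}$ on $\B(0,R)$, and (ii) follows because $Z$ is Gaussian. Differentiation under the expectation gives $\nabla^2V\ge V^\star I_d$, with $V^\star>0$.

If $V_n\equiv0$, take $X_n^\star=0$. Otherwise the equation $\nabla V_n(X_n^\star)=0$ reads $\sum_i v(X_n^\star,Z_i)(X_n^\star-Z_i)=0$, so $X_n^\star$ is a convex combination of the $Z_i$. Hence $\E|X_n^\star|^4\le n\,\E|Z|^4$, and both parts of Theorem \ref{thm:main} apply, with $r=2$.

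\subsection{Neural networks}

Let $Z$ be uniform on a finite set of pairs $z=(u,y)$, and let
\[ v(x,z)=\tfrac12|\psi(x,u)-y|^2+\tfrac\lambda2|x|^2,\qquad\lambda>0, \]
where $\psi(x,\cdot)$ is a network with weights $x$, sigmoid hidden layers and a linear output layer. The penalty gives (i), and the finite support gives \eqref{eq:tail}. For $|x|\le M$ the maps $\psi(x,\cdot)$ are uniformly bounded and uniformly Lipschitz, which gives \eqref{eq:lip}. Finally $\frac\lambda2|X_n^\star|^2\le V_n(x^\star)\le C$ almost surely. So part (a) applies, and part (b) applies with $r=2$ whenever the minimizer is unique and nondegenerate.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

By (i) and $v\ge0$, we can fix $M>0$ such that
\begin{equation}\label{eq:far}
v(x,\cdot)\ge\frac H\kappa\one_\Q\qquad\text{for all }|x|>M .
\end{equation}

\subsection{A uniform lower bound for $V_n$}

\begin{lemma}\label{lem:D}
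The quantity \eqref{eq:D} satisfies $\E D_n\le Ca_n\rho_n$.
\end{lemma}

\begin{proof}
By continuity the supremum in \eqref{eq:D} can be taken over rational points, so $D_n$ is measurable. For a Borel set $A$ put $\Delta(A)=|\mu_n(A)-\mu(A)|$. Since $n\mu_n(A)$ is binomial, $\E\Delta(A)\le\sqrt{\mu(A)/n}$.

\smallskip
$\bullet$ If $|x|>M$, then \eqref{eq:far} gives
\begin{equation}\label{eq:out}
H-V_n(x)\le\frac H\kappa\Delta(\Q).
\end{equation}

$\bullet$ Let $|x|\le M$ and $R\ge1$. Put $K=[-2R,2R)^q$ and $f=v(x,\cdot)\one_K$, and let $\mathcal P_k$ be the partition of $K$ into $2^{kq}$ equal half-open cubes. By \eqref{eq:lip} and the boundedness of $v(\cdot,0)$ on $\B(0,M)$, there is $L=Ce^{CR}$, independent of $x$ and $k$, such that $0\le f\le L$ and $f$ oscillates by at most $L2^{-k}$ on each cube of $\mathcal P_k$. Define
\[ f_{-1}=0,\qquad f_k=\sum_{A\in\mathcal P_k}\big(\inf_Af\big)\one_A\quad(k\ge0). \]
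The $f_k$ increase with $k$, and $0\le f-f_k\le L2^{-k}$ for $k\ge-1$. So $f_k-f_{k-1}$ is constant on each cube of $\mathcal P_k$, with a value in $[0,2L2^{-k}]$. For any $m\ge0$, the inequality $v(x,\cdot)\ge f_m$ and \eqref{eq:tail} give
\[ V_n(x)\ge\mu_n(f_m),\qquad V(x)\le\mu(f_m)+L2^{-m}+Ce^{-cR^2}. \]
Subtracting, and writing $f_m=\sum_{k=0}^m(f_k-f_{k-1})$, we get
\begin{equation}\label{eq:in}
V(x)-V_n(x)\le Ce^{-cR^2}+L2^{-m}+2L\sum_{k=0}^m2^{-k}\sum_{A\in\mathcal P_k}\Delta(A).
\end{equation}

$\bullet$ The right sides of \eqref{eq:out} and \eqref{eq:in} are nonnegative and do not depend on $x$, so their sum bounds $D_n$. By the Cauchy--Schwarz inequality, $\sum_{A\in\mathcal P_k}\sqrt{\mu(A)}\le2^{kq/2}$. Therefore
\[ \E D_n\le\frac C{\sqrt n}+Ce^{-cR^2}+L2^{-m}+2L\sum_{k=0}^m\frac{2^{k(q/2-1)}}{\sqrt n}. \]
Choose $m$ with $2^m\le n^{1/q}<2^{m+1}$, and $R=1+\sqrt{(\log n)/c}$. Then each term of the last sum is at most $\rho_n$, while $2^{-m}\le2\rho_n$ and $e^{-cR^2}\le1/n$. Hence
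\[ \E D_n\le\big(C+2L(m+2)\big)\rho_n\le Ce^{C\sqrt{\log n}}\rho_n.\qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
Let $Y_n=V_n(X_n^\star)-V^\star$. By \eqref{eq:opt}, $\E Y_n\le\E V_n(x^\star)-V^\star=0$. By the definition of $D_n$,
\begin{equation}\label{eq:key}
0\le V(X_n^\star)\wedge H-V^\star\le Y_n+D_n .
\end{equation}
So $|Y_n|\le(Y_n+D_n)+D_n$, and $\E|Y_n|\le2\,\E D_n\le Ca_n\rho_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
We split according to the event $F_n=\{|X_n^\star|>M\}$.

\smallskip
$\bullet$ On $\B(0,M)$ we have $|x-x^\star|^2\le C\,(V(x)\wedge H-V^\star)$. Near $x^\star$ this follows from the Taylor--Young formula, and elsewhere from compactness and the uniqueness of the minimizer. Taking expectations in \eqref{eq:key} gives
\begin{equation}\label{eq:bulk}
\E\big[|X_n^\star-x^\star|^2\one_{F_n^c}\big]\le C\,\E D_n\le Ca_n\rho_n .
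\end{equation}

$\bullet$ On $F_n$, \eqref{eq:far} and \eqref{eq:opt} give $\frac H\kappa\mu_n(\Q)\le V_n(x^\star)$. Equivalently, $\xi_1+\dots+\xi_n\ge n$, where the variables
\[ \xi_i=v(x^\star,Z_i)+1-\frac H\kappa\one_\Q(Z_i) \]
are i.i.d.\ and centered. They have moments of all orders. Indeed $v(x^\star,z)\le Ce^{C|z|}$ by \eqref{eq:lip}, so applying \eqref{eq:tail} on each shell $j<|z|\le j+1$ gives, for every integer $s\ge1$,
\[ \E[v(x^\star,Z)^s]\le C^s+\sum_{j\ge1}\big(Ce^{C(j+1)}\big)^{s-1}Ce^{-cj^2}<\infty . \]
In the expansion of $\E(\xi_1+\dots+\xi_n)^{2s}$, a term vanishes if some index occurs exactly once. The other terms involve at most $s$ distinct indices, so there are $O(n^s)$ of them. Markov's inequality yields $\PP(F_n)\le C_sn^{-s}$. For $s$ large enough, H\"older's inequality and the moment assumption give
\begin{equation}\label{eq:escape}
\E\big[|X_n^\star-x^\star|^r\one_{F_n}\big]\le\big(\E|X_n^\star-x^\star|^p\big)^{r/p}\,\PP(F_n)^{1-r/p}\le\frac Cn\le C\rho_n^{r/2}.
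\end{equation}

Applying Jensen's inequality to \eqref{eq:bulk} and adding \eqref{eq:escape}, we obtain $\E|X_n^\star-x^\star|^r\le C(a_n\rho_n)^{r/2}$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{sec:counter}

In \cite[Section 4.3]{bras}, the contribution of $F_n$ to the mean square error is bounded by the product of a second moment and $\PP(F_n)$. This step fails, because a rare event can carry a fixed share of the second moment. In the following example, one rare observation moves the minimizer very far.

\begin{proof}
For integers $k\ge1$ put
\[ \pi_k=2^{-k}4^{-k^2},\qquad x_k=2^{k^2},\qquad I_k=[x_k-1,x_k+1],\qquad b_k(x)=(1-|x-x_k|)_+ . \]
The intervals $I_k$ are disjoint, $x_k^2\pi_k=2^{-k}$, and $\sum_k2^k\pi_k\le\frac12$. Let $Z=k$ with probability $\pi_k$, and $Z=0$ with the remaining probability. With $g(x)=\log(1+x^2)$, set $v(x,z)=1+g(x)$ for $z\le0$ and
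\[ v(x,k)=1+g(x)+2^k\big(g(x_k+1)-g(x)b_k(x)\big)\qquad(k\ge1). \]
Extend $v$ affinely in $z$ between consecutive integers.

\smallskip
$\bullet$ \emph{The assumptions hold.} The function $v$ is continuous, and $0\le v(x,k)-1-g(x)\le C3^k$ for all $x$ and $k$. This gives (i) with $\Q=\{0\}$, (ii), and the coercivity of every $V_n$. All moments of $Z$ and $v(0,Z)$ are finite. Moreover
\[ V(x)-V(0)=g(x)\Big(1-\sum_k2^k\pi_kb_k(x)\Big), \]
which is continuous, is at least $g(x)/2$, and equals $g(x)$ on $[-1,1]$. So $V$ is coercive, its only minimizer is $x^\star=0$, and $V''(0)=2$. Also $V\ge1$.

\smallskip
$\bullet$ \emph{The second moments are bounded.} Let $N_k$ be the number of $i\le n$ with $Z_i=k$, and let $T_k=2^kN_k/n$. Then
\[ V_n(x)-V_n(0)=g(x)\Big(1-\sum_kT_kb_k(x)\Big), \]
so any nonzero minimizer lies in an interval $I_k$ with $T_k\ge1$. By Markov's inequality,
\[ \PP(T_k\ge1)\le\min\big(\E N_k,\ \E T_k^2\big)\le\min\big(n\pi_k,\ 4^k\pi_k/n\big)+4^k\pi_k^2 . \]
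Summing separately over $2^k\le n$ and $2^k>n$, we find
\[ \E|X_n^\star|^2\le\sum_k4x_k^2\,\PP(T_k\ge1)\le4\sum_k\Big(\min\Big(\frac n{2^k},\frac{2^k}n\Big)+2^k\pi_k\Big)\le18 . \]

$\bullet$ \emph{They do not tend to zero.} Take $n=2^{k-1}$. For $i\le n$, let $G_i$ be the event that $Z_i=k$ and that each value $j\ge1$ occurs fewer than $n2^{-j}$ times among the other $n-1$ observations. Independence, Markov's inequality and a union bound give
\[ \PP(G_i)\ge\pi_k\Big(1-\sum_j2^j\pi_j\Big)\ge\frac{\pi_k}2 . \]
On $G_i$ no other observation equals $k$, so the events $G_i$ are disjoint. On each of them $T_k=2$ and $T_j<1$ for $j\ne k$. Thus $V_n(x_k)<V_n(0)$, and every minimizer lies in $I_k$. Consequently
\[ \E|X_n^\star-x^\star|^2\ge\Big(\frac{x_k}2\Big)^2\,\frac{n\pi_k}2=\frac1{16}.\qedhere \]
\end{proof}

\begin{thebibliography}{99}

\bibitem{banholzer} D. Banholzer, J. Fliege and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. \emph{Math. Program.} 191 (2022), 307--345.

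\bibitem{bras} P. Bras. A note on $L^1$-convergence of the empiric minimizer for unbounded functions with fast growth. arXiv:2303.04444, 2023.

\bibitem{dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{fournier} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{kloeckner} B. R. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

\bibitem{mak} W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24 (1999), 47--56.

\bibitem{nguyen} H. D. Nguyen, J. Westerhout and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

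\bibitem{vapnik} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{wald} A. Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20 (1949), 595--601.

\bibitem{zekhnini} I. Zekhnini, P. Escande and F. Iutzeler. Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755, 2026.

\end{thebibliography}

\end{document}
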